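# Euclid's Algorithm in Three Steps for Rational Symmetric Matrices of Order n ≥ 2, With Application to Square Roots and Riccati Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continued fractions whose terms are symmetric integer matrices of order n ≥ 2, not required to be definite. Every rational symmetric matrix is shown to have an expansion with three terms. Three is best possible, and for n ≥ 3 one congruence decides whether two terms suffice. If S is rational and positive definite, and S^{1/2} maps no nonzero rational vector to a rational vector, then S^{1/2} has a convergent expansion of period six which gives nested a priori bounds. Period four suffices when the minimal polynomial of S is also reducible. Under the same irrationality condition, the stabilizing solution of any rational Riccati equation has an eventually periodic expansion whose period is bounded by an absolute constant. Examples are worked.

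## I. Introduction

Repperger [1] computed matrix square roots and Riccati solutions by continued fractions whose convergents bound the answer from both sides. His model was Euclid's algorithm, and he measured the efficiency of an expansion by its number of integer terms. He observed that this notion does not carry over readily to matrices, and he gave up integrality in order to obtain a periodic expansion of S^{1/2}.

Two questions remain. How few integer terms does a matrix need? Can a matrix square root or a Riccati solution have an expansion with both integer terms and a short period?

For scalars, the number of terms needed by a rational number is unbounded, even if negative terms are allowed. We prove that for every n ≥ 2, every rational symmetric matrix of order n is

$$X=A_0+(A_1+A_2^{-1})^{-1}\tag{1}$$

with symmetric integer matrices A₀, A₁, A₂, and that two terms do not always suffice. The terms may be indefinite. Section III shows that this freedom is needed.

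The closest earlier results concern number rings and bounded generation. In rings of S-integers with infinitely many units and a real place, Cooke and Weinberger [2] obtained division chains of length three under a generalized Riemann hypothesis. Larger unconditional bounds follow from [3,4]. For fixed n, some bound on the length of our expansions follows from the bounded generation of Sp(2n,ℤ), proved by Tavgen' [6] after the work of Carter and Keller [5]. Our results on rational matrices and square roots use neither bounded generation nor an unproved hypothesis. Their local-to-global step is in the tradition of Nikulin's existence theorem for lattices [7] and of the study of integer points on homogeneous varieties [8].

Over a field, five block unit triangular factors suffice for a symplectic matrix [9]. Bounds independent of n for holomorphic symplectic matrices are studied in [10]. For several other kinds of continued fractions, Lukyanenko and Vandehey [11] characterize periodic expansions by fixed points of loxodromic matrices. Our concern is the length of the period.

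The paper has four parts. Part I gives the definitions and a first example. Part II finds the shortest expansion of a rational matrix. Part III treats square roots, and Part IV treats Riccati equations. The longer proofs are in Appendices A to C. All results count terms; no bound on the size of their entries is claimed.

## II. Part I: Continued Fractions With Integer Matrix Terms

Throughout, n ≥ 2, and Σ is the set of symmetric integer matrices of order n. The inequality A > B means that A − B is positive definite. For A ∈ Σ put

$$J(A)=\begin{bmatrix}A&I\\I&0\end{bmatrix},\quad N(A)=\begin{bmatrix}I&A\\0&I\end{bmatrix},\quad N'(A)=\begin{bmatrix}I&0\\A&I\end{bmatrix},\quad \Omega=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.$$

A matrix g is symplectic if gᵀΩg = Ω, and antisymplectic if gᵀΩg = −Ω. The symplectic matrices N(A) = J(A)J(0) and N′(A) = J(0)J(A) are called *shears*. Note that

$$J(A)\,\Omega\,J(A)=-\Omega,\qquad N(B)J(A)=J(A+B)=J(A)N'(B).\tag{2}$$

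A *Lagrangian* is the column space of a real 2n × n matrix [P;Q] of rank n with PᵀQ symmetric. If Q is invertible, we identify it with the symmetric matrix PQ⁻¹. The Lagrangian [I;0] is written ∞. Symplectic and antisymplectic matrices act on Lagrangians, and J(A) acts as X ↦ A + X⁻¹.

Two Lagrangians are *transversal* if they meet only in zero. For matrices X and Y this means det(X − Y) ≠ 0. For any Lagrangian,

$$\det(P+tQ)\ \text{is a nonzero polynomial in } t,\tag{3}$$

because (P + iQ)\*(P + iQ) = PᵀP + QᵀQ > 0.

Given terms A₀, A₁, … in Σ, define

$$M_k=J(A_0)\cdots J(A_k)=\begin{bmatrix}P_k&P_{k-1}\\Q_k&Q_{k-1}\end{bmatrix},\qquad R_k=\langle A_0,\dots,A_k\rangle=M_k\infty .\tag{4}$$

The convergent R_k equals the usual nested fraction whenever the inverses in that fraction exist. Also M_k·0 = R_{k−1}, where R₋₁ = ∞. If R_k tends to a matrix X, then Q_k is invertible for all large k.

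Suppose A_{k+ℓ} = A_k for all large k. Then M_{k+ℓ} = ΓM_k for all large k, with a fixed integer matrix Γ.

**Definition.** Such a sequence is a *stable periodic expansion* of X, of period ℓ, if R_k → X and all eigenvalues of Γ on the subspace X lie outside the unit circle.

Thus X is an attracting fixed point of the iteration defined by one period. We do not require ℓ to be the least period.

**Definition.** A real symmetric matrix X is *irrational* if Xv ∉ ℚⁿ for every nonzero v ∈ ℚⁿ.

Convergence will always come from the power method. Let V₊ and V₋ be complementary invariant Lagrangians of γ, with eigenvalues outside and inside the unit circle respectively. Then

$$\gamma^kL\to V_+\ \text{ geometrically, for every Lagrangian } L \text{ transversal to } V_- .\tag{5}$$

**Example (1).** Ratios of Fibonacci numbers are the worst case for Euclid's algorithm. In order two they need only two terms:

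$$\frac{34}{55}\,I=-\begin{bmatrix}1&1\\1&0\end{bmatrix}+\left(55\begin{bmatrix}34&-55\\-55&89\end{bmatrix}\right)^{-1}.$$

Cassini's identity gives the same kind of formula for every such ratio. Thus the off-diagonal entries shorten the expansion even of a scalar matrix.

## III. Part II: The Most Efficient Expansion of a Rational Matrix

Write a rational symmetric matrix in *lowest terms* as X = PQ⁻¹. This means that the columns of [P;Q] are a basis of the integer vectors in the Lagrangian X, and that det Q > 0. The pair is unique up to right multiplication by SL(n,ℤ). Put

$$q=\det Q,\qquad c=\gcd(\text{entries of }Q).$$

Let κ = 2c if c is even and 2c divides every diagonal entry of PᵀQ. Otherwise let κ = c. The matrix P is invertible modulo each prime dividing c, so det P is prime to κ.

One division step replaces P by the remainder P − AQ. For scalars, the remainder is confined to a residue class modulo q. For matrices, its determinant is confined only modulo κ.

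**Theorem 1.** Let n ≥ 2, and let m be a nonzero integer, positive if n = 2. There is an A ∈ Σ with

$$\det(P-AQ)=m\tag{6}$$

if and only if m ≡ det P (mod κ). If in addition n ≥ 3, m > 0 and q is odd, then A can be chosen with X − A > 0.

The proof is in Appendix A.

**Theorem 2.** Let n ≥ 2.

(a) Every rational symmetric X has an expansion (1) with A₀, A₁, A₂ ∈ Σ, in which both inverses exist.

(b) An expansion X = A₀ + A₁⁻¹ requires det P ≡ ±1 (mod κ). For n ≥ 3 this condition is also sufficient. In every order, diag(2,1,…,1)/5 needs three terms.

(c) For n ≥ 3, the matrices A₀ + A₁⁻¹ with A₀, A₁ ∈ Σ and A₁ > 0 are dense in the real symmetric matrices.

*Proof.* (a) By Dirichlet's theorem there is a prime m ≡ det P (mod κ). Theorem 1 gives A₀ such that P′ = P − A₀Q has determinant m. Then

$$Y=(X-A_0)^{-1}=Q\,P'^{-1}$$

is in lowest terms. The n-th power of the greatest common divisor of the entries of P′ divides the prime m. Hence Y has c = κ = 1.

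Apply Theorem 1 to Y with target determinant 1. It gives A₁ with det(Q − A₁P′) = 1. Therefore

$$A_2=(Y-A_1)^{-1}=P'(Q-A_1P')^{-1}$$

belongs to Σ, and (1) follows.

(b) The matrix X − A₀ is the inverse of an integer matrix exactly when P − A₀Q is unimodular. Now use Theorem 1; for n = 2, necessity is contained in Lemma 1 of Appendix A. The stated example has det P = 2 and κ = 5.

(c) Approximate the given matrix by a rational X whose denominators are powers of 3 in the first row and column, and powers of 5 elsewhere. Then q has no prime factors other than 3 and 5.

A prime p divides c only if no primitive integer vector v has Xv integral at p. For p = 5, the vector e₁ has this property. For p = 3, take a primitive v with v₁ = 0 and (Xv)₁ = 0, which exists because n ≥ 3. Hence κ = 1, and the last assertion of Theorem 1 applies with m = 1. Q.E.D.

For n ≥ 3, parts (a) and (b) give the least number of terms for every rational matrix. Part (c) shows that any number of decimals can be reached with two terms, even under a positivity constraint.

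*Why indefinite terms are allowed.* Let n be even, and let 2X be a direct sum of blocks $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, so that q = 2ⁿ. Suppose X = ⟨A₀,…,A_k⟩ with A₁,…,A_k > 0. Put s_j = (det Q_j)^{1/n}, so s₀ = 1 and s_k = 2.

Since Q_{j−1}⁻¹Q_j = ⟨A_j,…,A₁⟩, Minkowski's determinant inequality gives

$$s_j\ge(\det A_j)^{1/n}s_{j-1}+s_{j-2}.$$

Thus either k = 1, or k = 2 and A₂ is unimodular. In both cases X − A₀ is the inverse of a positive definite integer matrix of determinant 2ⁿ. Then 2(X − A₀) is even, unimodular and positive definite, which forces 8 | n [12, Ch. V]. For all other even n, this X has no finite expansion with positive definite A₁, A₂, ….

## IV. Part III: The Square Root of a Matrix

For a rational S > 0, the matrix S^{1/2} is irrational exactly when each of its eigenvalues has a negative algebraic conjugate (Lemma 4).

**Theorem 3.** Let n ≥ 2. Let S be rational, symmetric and positive definite, with S^{1/2} irrational.

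(a) S^{1/2} has a stable periodic expansion of period six,

$$S^{1/2}=\langle A_0,\ \overline{A_1,A_2,A_3,A_2,A_1,2A_0}\,\rangle ,\tag{7}$$

with the a priori bounds

$$R_2<R_8<R_{14}<\dots<S^{1/2}<\dots<R_{17}<R_{11}<R_5 .\tag{8}$$

(b) If the minimal polynomial of S is reducible over ℚ, there is a stable periodic expansion of period four,

$$S^{1/2}=\langle A_0,\ \overline{A_1,A_2,A_1,2A_0}\,\rangle ,\tag{9}$$

with R₁ < R₅ < ⋯ < S^{1/2} < ⋯ < R₇ < R₃.

(c) If S is diagonal and its diagonal entries are distinct primes, one of them 19, then S^{1/2} has no stable periodic expansion of period less than four.

The proof is in Appendix B. It expands one rational matrix, obtained from a Pell equation, and then reflects the expansion. The reflection is the classical reason why the period of a scalar square root is a palindrome. The new point is that half a period can be made three terms long.

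## V. A Numerical Example

**Example (2).** Take the matrix of Example 4 in [1]:

$$S=\begin{bmatrix}4&6\\6&25\end{bmatrix},\qquad S^{1/2}=\frac{T}{\sqrt5},\qquad T=\begin{bmatrix}4&2\\2&11\end{bmatrix}.$$

Although the minimal polynomial of S is irreducible, (9) holds with

$$A_0=\begin{bmatrix}2&1\\1&5\end{bmatrix},\qquad A_1=\begin{bmatrix}-9&9\\9&-18\end{bmatrix},\qquad A_2=\begin{bmatrix}-4&-2\\-2&-1\end{bmatrix}.$$

Formula (4) gives

$$R_1=\tfrac49\,T,\qquad R_2=\tfrac1{19}\begin{bmatrix}34&17\\17&94\end{bmatrix},\qquad R_3=\tfrac{161}{360}\,T,\qquad \Gamma=-\begin{bmatrix}161I&72T\\360T^{-1}&161I\end{bmatrix}.$$

The matrix Γ acts on the Lagrangians ±S^{1/2} by the scalars −(161 ± 72√5). The convergents R₀,…,R₃ are positive definite, hence transversal to −S^{1/2}. By (5), the expansion converges. The first pair of bounds is

$$(0.4444444\ldots)\,T<S^{1/2}=(0.4472135\ldots)\,T<(0.4472222\ldots)\,T .$$

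## VI. Part IV: Application to the Riccati Equation

The discrete Riccati recursion used in [1] is

$$X\mapsto C+A(W+X^{-1})^{-1}A^T .\tag{10}$$

On Lagrangians it is the action of N(C) diag(A, A⁻ᵀ) N′(W). Call it an *integer step* if C, W ∈ Σ and A ∈ GL(n,ℤ). The next theorem implies that any number of integer steps, with time-varying coefficients, can be replaced exactly by two.

**Theorem 4.** Let n ≥ 2.

(a) Every matrix in Sp(2n,ℤ) is a product of two integer steps. One step does not always suffice.

(b) Every matrix in Sp(2n,ℤ) is a product of shears whose number is bounded by an absolute constant. Eleven suffice for all sufficiently large n. For n ≥ 3, five do not always suffice.

The last statement shows that the bound of [9] for fields fails over the integers.

Now consider the algebraic Riccati equation

$$FX+XF^T+C-XGX=0,\qquad C=C^T,\quad G=G^T,\tag{11}$$

with rational coefficients. A symmetric solution is *stabilizing* if the spectrum of F − XG lies in the open left half plane. Equivalently, X is the invariant subspace of the Hamiltonian matrix

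$$H=\begin{bmatrix}F&C\\G&-F^T\end{bmatrix}\tag{12}$$

that belongs to the open right half plane.

Stabilizing fixed points of (10), with rational coefficients and A invertible, are included. Indeed, if Φ is the corresponding symplectic matrix, the Cayley transform (Φ − I)(Φ + I)⁻¹ has the form (12).

The following is a form of Lagrange's theorem in which the period depends neither on the coefficients nor on the order.

**Theorem 5.** Let n ≥ 2. A real symmetric X has a stable periodic expansion if and only if it is irrational and is the stabilizing solution of an equation (11) with rational coefficients. In that case the period can be bounded by an absolute constant. For all sufficiently large n it can be taken to be twelve.

Theorems 4 and 5 are proved in Appendix C. By Lemma 4 and Theorem 4(a), each such X is also an attracting fixed point of two alternating integer steps.

## VII. Summary and Conclusions

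With symmetric integer terms of order n ≥ 2 and no sign constraint, every rational symmetric matrix has a three-term expansion, and three is optimal. Irrational square roots of rational positive definite matrices have expansions of period six with nested bounds. Irrational stabilizing solutions of rational Riccati equations have expansions of uniformly bounded period.

Some constants remain undetermined. The worst-case stable period of a square root is exactly four among matrices with reducible minimal polynomial, but in general we know only that it lies between four and six. For large n, the number of shears needed in Sp(2n,ℤ) lies between six and eleven. The period twelve in Theorem 5 is not claimed to be optimal.

## Appendix A

Here ℤ_p and ℚ_p denote the p-adic integers and numbers, and X = PQ⁻¹ is in lowest terms.

**Lemma 1.** As A runs over the symmetric matrices over ℤ_p, the values of det(P − AQ) are exactly det P + κℤ_p.

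*Proof.* Suppose first that p | c. Then P is invertible over ℤ_p, and the symmetric matrix

$$Z=QP^{-1}=P^{-T}(P^TQ)P^{-1}$$

has entries generating cℤ_p. The values vᵀZv, for v ∈ ℤ_pⁿ, generate the same ideal as the numbers Z_ii and 2Z_ij. This ideal is the same for Z as for PᵀQ, so it equals κℤ_p.

We have det(P − AQ) = det P · det(I − AZ), and

$$\det(I-AZ)\equiv1-\operatorname{tr}(AZ)\pmod{c^2}.$$

Both tr(AZ) and c² lie in κℤ_p. This proves one inclusion. For the other, choose v such that vᵀZv generates κℤ_p, and take A = tvvᵀ. Then det(I − AZ) = 1 − t vᵀZv runs over 1 + κℤ_p.

Now suppose p ∤ c. We must obtain every value in ℤ_p. Consider

$$\Lambda=\{v\in\mathbb Z_p^n: Xv\in\mathbb Z_p^n\}=Q\,\mathbb Z_p^n .$$

Replace X by uᵀXu for a suitable u ∈ SL(n,ℤ_p). This does not change the set of values of det(P − AQ) = q det(X − A). By the Smith normal form, we may thus assume

$$\Lambda=\mathbb Z_p^{\,k}\oplus D\,\mathbb Z_p^{\,n-k},$$

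where D is diagonal and divisible by p. Here k ≥ 1 because p ∤ c.

The first k rows and columns of X are now integral. Let X′ be the remaining diagonal block, possibly empty. The integral matrix X′D is invertible modulo p. Otherwise X′Dw ≡ 0 for some w ≢ 0 (mod p), and then (0, Dw/p) would belong to Λ, which it does not. Hence q det X′ is a unit.

For any t ∈ ℤ_p we can choose A so that X − A = diag(t,1,…,1) ⊕ X′. Then q det(X − A) is t times this unit. Q.E.D.

We use two classical results.

**(Q)** [12, Ch. IV]. A nondegenerate quadratic form over ℚ_p is determined by its rank, its determinant modulo squares, and its Hasse invariant ε_p. A real form with s negative eigenvalues has ε_∞ = (−1)^{s(s−1)/2}. Suppose forms of rank n and determinant δ ∈ ℚ\* are given over ℝ and over every ℚ_p. If almost all their Hasse invariants are 1, and the product of all of them is 1, then they are equivalent to the completions of one rational form.

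**(S)** Strong approximation [13, Ch. 7]. If Π is a finite set of primes, then SL(n, ℤ[1/p : p ∈ Π]) is dense in the product of the groups SL(n,ℚ_p), p ∈ Π.

*Proof of Theorem 1.* Necessity follows from Lemma 1.

For sufficiency put δ = m/q. For each p, Lemma 1 gives a symmetric X_p over ℚ_p such that X − X_p is integral and det X_p = δ. If p ∤ 2mq, then X_p is unimodular and ε_p(X_p) = 1.

Choose a real form with s negative eigenvalues. Take s ∈ {0,2} if δ > 0, and s ∈ {1,3} if δ < 0. The hypothesis on n allows both choices, and they have opposite Hasse invariants. One of them therefore makes the product of all the invariants equal to 1.

By (Q) there is a rational symmetric Y with this signature that is equivalent to X_p over every ℚ_p. After rescaling one coordinate we may assume det Y = δ. Then X_p = h_pᵀYh_p with det h_p = ±1. Composing with a reflection of Y if necessary, we may take det h_p = 1.

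Let Π contain all primes in the denominators of X and Y. By (S), choose h ∈ SL(n, ℤ[1/p : p ∈ Π]) so close to each h_p that hᵀYh − X_p is integral for p ∈ Π. Then

$$A=X-h^TYh$$

is integral at every prime, whether in Π or not. Hence A ∈ Σ, and det(X − A) = δ. This is (6).

For the last assertion, X is integral at 2. We may therefore take X₂ to be either diag(δ,1,1,…,1) or diag(δ,−1,−1,1,…,1). These have opposite Hasse invariants over ℚ₂, so one of them permits s = 0. Q.E.D.

The next two lemmas are needed to make all the convergents of a periodic expansion converge.

**Lemma 2.** Suppose (6) has a solution, with m ≠ 0. Then it has a solution A transversal to any given finite set of real Lagrangians.

*Proof.* Let A\* be a solution. Put Y\* = X − A\* and δ = det Y\*, and let b be a common denominator of the entries of Y\*. For h ∈ SL(n,ℤ) with h ≡ I (mod b), the matrix X − hᵀY\*h is again a solution.

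These h are Zariski dense in SL(n,ℂ). That group acts transitively on the set 𝒴 of complex symmetric matrices of determinant δ. Thus 𝒴 is irreducible, and the matrices hᵀY\*h are Zariski dense in it.

Transversality of X − Y to [U;V] means that

$$\varphi(Y)=\det(U-XV+YV)\ne0 .$$

It suffices to show that φ does not vanish identically on 𝒴. By (3), φ is a nonzero polynomial, and its degree is at most n. The polynomial det Y − δ is irreducible, since its zero set is irreducible and its gradient is nonzero there. So if φ vanished on 𝒴, it would be a nonzero constant multiple of det Y − δ.

Comparing terms of degree n would show that V is invertible. With the symmetric matrix W = UV⁻¹ − X, we would have

$$\det(W+Y)=\det Y-\delta\quad\text{for all symmetric }Y.$$

The terms of degree n − 1 ≥ 1 give tr(W adj Y) = 0 for all Y, so W = 0. Then δ = 0, a contradiction. Q.E.D.

**Lemma 3.** Every rational Lagrangian L equals J(A₀)J(A₁)J(A₂)∞ for some A₀, A₁, A₂ ∈ Σ. If L is transversal to ∞, then R₀ and R₁ can be made transversal to any given finite set of real Lagrangians.

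*Proof.* Suppose L is transversal to ∞. Apply Lemma 2 at both steps of the proof of Theorem 2(a). At the second step, note that R₁ is transversal to Ξ exactly when A₁ is transversal to J(A₀)⁻¹Ξ.

Otherwise, let [P;Q] be a basis of the integer vectors of L, so that Q is singular. By (3), choose A₀ = tI with P′ = P − tQ invertible. If v is a primitive integer vector in ker Q, then P′v = Pv is primitive. Hence QP′⁻¹ has c = κ = 1. By Theorem 1 with m = 1, it equals A₁ + A₂⁻¹. Finally, J(A₀)[Q;P′] = [P;Q]. Q.E.D.

## Appendix B

**Lemma 4.** Let H be a rational Hamiltonian matrix with no eigenvalue on the imaginary axis. Let V₊ and V₋ be its invariant subspaces for the right and left half planes.

The space V₊ contains no nonzero rational vector if and only if every irreducible rational factor of the characteristic polynomial has roots in both half planes. In that case some γ ∈ ℚ[H] ∩ Sp(2n,ℤ) has all its eigenvalues on V₊ outside the unit circle, and all its eigenvalues on V₋ inside it.

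*Proof.* The rational vectors in V₊ form an H-invariant rational subspace. It is nonzero exactly when some irreducible factor has all its roots in the right half plane. The factors are permuted, up to sign, by x ↦ −x. This proves the first assertion.

Let H_s ∈ ℚ[H] be the semisimple part of H, which is also Hamiltonian. The algebra ℚ[H_s] is a product of number fields, one for each irreducible factor.

In each field, Dirichlet's unit theorem says that the logarithms of the units form a full lattice in the hyperplane of sum zero. Prescribe a positive coordinate at each root with Re λ > 0, and a negative coordinate at each root with Re λ < 0. Both signs occur, so this defines a nonempty open cone in the hyperplane. The cone contains a lattice point.

Hence there is a unit f(H_s) of the ring of integers of ℚ[H_s], with f ∈ ℚ[x], such that log|f(λ)| has the sign of Re λ at every eigenvalue λ.

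The symplectic adjoint of f(H_s) is f(−H_s), which is also a unit. So f(H_s)f(−H_s)⁻¹ is a symplectic unit with the required eigenvalues. The units of an order have finite index among all units. Therefore some positive power of this matrix has integer entries. Q.E.D.

Apply Lemma 4 to (12) with F = 0, C = S and G = I. Then V± = ±S^{1/2}. We obtain an integer matrix

$$g=\begin{bmatrix}U&SV\\V&U\end{bmatrix},\qquad U,V\in\mathbb Q[S],\qquad U^2-SV^2=I .\tag{13}$$

It acts on V₊ by U + S^{1/2}V. After squaring g we may assume

$$U=\cosh\Theta,\qquad S^{1/2}V=\sinh\Theta,\qquad \Theta>0,\tag{14}$$

where Θ is a function of S. For k ≥ 1 it follows that

$$g^k0=S^{1/2}\tanh k\Theta,\qquad g^k\infty=S^{1/2}\coth k\Theta .\tag{15}$$

**Lemma 5.** Let the integer matrix g satisfy (13) and (14). Suppose g0 = ⟨A₀,…,A_{r−1}⟩, with R₀,…,R_{r−2} transversal to both ±S^{1/2}. Then for some A_r ∈ Σ,

$$\langle A_0,\ \overline{A_1,\dots,A_{r-1},A_r,A_{r-1},\dots,A_1,2A_0}\,\rangle$$

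is a stable periodic expansion of S^{1/2}. Its convergent R_{kr−1} equals g^k0 for odd k and g^k∞ for even k.

*Proof.* Put σ = diag(I, −I), which acts as X ↦ −X. Since σgσ = g⁻¹, we have

$$\tau:=g\sigma g^{-1}=g^2\sigma .$$

The integer matrix τ is antisymplectic and interchanges ±S^{1/2}. It acts as −I on the subspace g0 = M_{r−1}∞. Therefore

$$M_{r-1}^{-1}\tau M_{r-1}=\begin{bmatrix}-I&A_r\\0&I\end{bmatrix}=J(A_r)\Omega$$

for some A_r ∈ Σ. This says that M_r = −τM_{r−1}Ω.

By (2), ΩJ(A) = −J(A)⁻¹Ω. Induction on j now gives

$$M_{r+j}=\pm\,\tau M_{r-1-j}\,\Omega,\qquad R_{r+j}=\tau R_{r-2-j}\qquad(0\le j\le r-1).\tag{16}$$

Direct multiplication gives J(A₀)ΩJ(2A₀) = −σJ(A₀). Hence M_{2r} = ±τσM₀ = ±g²M₀. By periodicity, M_{k+2r} = ±g²M_k for all k ≥ 0.

The Lagrangians R₋₁ = ∞ and R_{r−1} = g0 are transversal to ±S^{1/2}. By the hypothesis and (16), so are all of R₀,…,R_{2r−1}. Convergence follows from (5), and the expansion is stable because Γ = ±g².

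Finally R_{2r−1} = τ∞ = g²∞, which gives the last assertion. Q.E.D.

*Proof of Theorem 3.*

(a) Lemma 3 supplies the hypothesis of Lemma 5 with r = 3. The bounds (8) follow from (15).

(b) We find g for which the entries of U are coprime. Then g0 = (SV)U⁻¹ has c = κ = 1. Theorem 1 with m = 1, together with Lemma 2, supplies the hypothesis of Lemma 5 with r = 2.

The algebra ℚ[S] contains an idempotent e ≠ 0, I. Define g₁ and g₂ by replacing Θ in (14) with eΘ and (I − e)Θ respectively. Both are symplectic units of the ring of integers of ℚ[H]. After replacing g by a power, we may assume that both are integer matrices.

The upper left block U₁ of g₁ fixes a primitive integer vector in ker e, so its entries are coprime. Choose a nonzero integer vector v in the range of e. Let b be the greatest common divisor of the entries of U₁v. Choose k ≥ 1 with g₂^k ≡ I (mod b), and replace g by g₁g₂^k.

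The new g satisfies (13) and (14). Its block U has Uv = U₁v, so every common divisor of the entries of U divides b. But U ≡ U₁ (mod b), so that divisor is 1.

(c) Write S = diag(d₁,…,d_n) with d₁ = 19. Let Γ come from a stable expansion of period ℓ. It preserves the Lagrangian diag(√d_i), and by Galois conjugation it preserves diag(±√d_i) for every choice of signs.

Taking intersections, we see that Γ preserves each line spanned by (±√d_i e_i; e_i). It therefore acts on the i-th coordinate plane by an integer matrix

$$\Gamma_i=\begin{bmatrix}x_i&d_iy_i\\y_i&x_i\end{bmatrix},\qquad x_i^2-d_iy_i^2=(-1)^\ell .$$

Stability gives y_i ≠ 0. Since −1 is not a square modulo 19, ℓ is even. The x_i are then distinct, because x_i² − 1 has squarefree part d_i.

Suppose ℓ = 2. Then Γ is conjugate over ℤ to

$$J(A)J(B)=\begin{bmatrix}I+AB&A\\B&I\end{bmatrix}$$

by a symplectic or antisymplectic matrix. The sum of this product and its inverse is block diagonal. Hence ℤ^{2n} = L ⊕ L′, where L and L′ are isotropic lattices invariant under Γ + Γ⁻¹, and (Γ − I)L′ ⊂ L.

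Projection onto the first coordinate plane is an integer matrix and a rational polynomial in Γ + Γ⁻¹. It therefore preserves L and L′. Their images are isotropic and have direct sum ℤ², so each has rank one. In the resulting basis,

$$\Gamma_1=\begin{bmatrix}1+ab&a\\b&1\end{bmatrix}$$

for some integers a and b.

Since Γ₁ is scalar modulo y₁, both a and b are divisible by y₁. Taking traces, y₁² divides ab = 2x₁ − 2 ≠ 0. But the least positive solution of x² − 19y² = 1 is (170, 39). Thus |y₁| ≥ 39 and |x₁| < 5|y₁|, so y₁² > |2x₁ − 2|. This is a contradiction. Q.E.D.

## Appendix C

We use two published results on bounded generation.

**(T)** [6]. For each n ≥ 2, every element of Sp(2n,ℤ) is a product of a bounded number of elementary root matrices, the bound depending on n. These matrices are shears, or have the form diag(u, u⁻ᵀ) with u = I + t e_i e_jᵀ, i ≠ j.

**(DV)** [14]. For all sufficiently large n, every element of SL(n,ℤ) is a product of six unit triangular integer matrices, alternately lower and upper.

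For h ∈ GL(n,ℤ) put d(h) = diag(h, −h⁻ᵀ). Every integer antisymplectic matrix fixing ∞ has the form d(h)N(A) with A ∈ Σ. The next lemma treats d(h) through symmetric factors of h, as [9] does over a field.

**Lemma 6.** There is an absolute constant ν such that, for n ≥ 2, every d(h) is a product of at most ν matrices J(A).

For sufficiently large n, nine factors suffice. For such n, a product of k ≥ 2 matrices J(A), multiplied on the right by d(h), is a product of k + 7 such matrices.

*Proof.* For unimodular E ∈ Σ, multiplication and (2) give

$$d(E)=J(E)J(-E^{-1})J(E),\tag{17}$$

$$J(B)J(C)\,d(E)=J(B+E)\,J(-E^{-1})\,J(E-ECE).\tag{18}$$

For large n, it is therefore enough to write h as a product of seven symmetric unimodular matrices, since then d(h) = d(E₁)⋯d(E₇).

Define π by πe_i = e_{i+1} for i < n and πe_n = ±e₁, with the sign chosen so that det π = det h. Apply (DV) to hπ⁻¹. If T and T′ are unit triangular of opposite types, then

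$$TT'=(TT^T)(T^{-T}T').$$

The first factor is symmetric, and the second is unit triangular of the same type as T′. Five applications give h = E₁⋯E₅(Tπ), with T upper unit triangular.

The matrix Tπ is upper Hessenberg with ones on its subdiagonal. Hence it is similar over ℤ to the matrix K of multiplication by x on ℤ[x]/(f), for some monic f of degree n.

We now use the classical factorization of a companion matrix. The coefficient of x^{n−1} in ab mod f is a symmetric unimodular bilinear form in a and b. If E is its Gram matrix, then EK is symmetric, and K = E⁻¹(EK). Similarity preserves such factorizations, because

$$uEE'u^{-1}=(uEu^T)(u^{-T}E'u^{-1}).$$

This supplies the last two factors.

For each of the finitely many remaining n, apply (T) to d(h)d(I). A shear is a product of two matrices J(A). A matrix u = I + t e_i e_jᵀ equals (uρ)ρ, where ρ interchanges e_i and e_j, and both factors are symmetric. So (17) expresses diag(u, u⁻ᵀ) with six factors, and d(I) with three. Take ν to be the largest resulting bound. Q.E.D.

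*Proof of Theorem 4.*

(a) Let γ ∈ Sp(2n,ℤ). By Lemma 3,

$$\gamma0=J(A_0)J(A_1)J(A_2)\infty=N(A_0)N'(A_1)N(A_2)\,0 .$$

An integer symplectic matrix fixing the Lagrangian 0 has the form diag(h, h⁻ᵀ)N′(A₃). Hence

$$\gamma=\big[N(A_0)N'(A_1)\big]\,\big[N(A_2)\operatorname{diag}(h,h^{-T})N'(A_3)\big],$$

a product of two integer steps. A single step has an invertible lower right block, so Ω is not a single step.

(b) Lemma 3, applied to γ∞, gives

$$\gamma=J(A_0)J(A_1)J(A_2)\,d(h)\,N(A).\tag{19}$$

By Lemma 6, the part before N(A) is a product of at most ν + 3 matrices J, and of ten when n is large. Their number is even, since γ is symplectic. Each pair satisfies J(B)J(C) = N(B)N′(C). This proves the upper bounds.

For the lower bound let n ≥ 3, Z = e₁e₂ᵀ + 3e₂e₃ᵀ and h = Z − I. Suppose diag(h, h⁻ᵀ) is a product of five shears, which we may take to alternate. Move the two outer shears to the other side and compare upper left blocks. In either order of alternation, we get h − I = BC with B, C ∈ Σ.

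Since det(h − I) = (−2)ⁿ, the matrix C is invertible over ℤ₃. Since CBC is symmetric, CZ = ZᵀC. Thus Z and Zᵀ are similar over ℤ₃. But Z maps a vector of ker Z² to e₁, whereas Zᵀ maps ker (Zᵀ)² into 3ℤ₃ⁿ. This is a contradiction. Q.E.D.

*Proof of Theorem 5.* Suppose X has a stable periodic expansion. Then γ = Γ² lies in Sp(2n,ℤ). Its eigenvalues on X lie outside the unit circle, and its other eigenvalues are their reciprocals. The Cayley transform of γ is a rational Hamiltonian matrix for which X is the stabilizing solution.

If the subspace X contained a nonzero integer vector w, then γ⁻ᵏw would be a sequence of nonzero integer vectors tending to zero. Hence X is irrational.

Conversely, let X be an irrational stabilizing solution. Lemma 4 gives γ ∈ Sp(2n,ℤ) with expanding subspace V₊ = X and contracting subspace V₋. By (3), some integer multiple B of I is transversal to both.

Take B as the first term. Replace γ by J(B)⁻¹γJ(B), and V± by J(B)⁻¹V±. It now suffices to expand the new V₊, and ∞ is transversal to both V₊ and V₋. By (5), after replacing γ by a power, γ∞ is transversal to ∞.

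By Lemma 3, write γ∞ = M∞ with M = J(A₀)J(A₁)J(A₂), and with R₀ and R₁ transversal to V₋. The convergent R₂ = γ∞ is also transversal to V₋. Consequently M⁻¹V₋ is a finite symmetric matrix W.

As in (19), M⁻¹γ = d(h)N(A). By Lemma 6, write d(h) = J(B₁)⋯J(B_μ), with μ ≤ ν in general and μ = 9 for large n. The matrix d(h) normalizes the upper shears. So for every integer t there is a D ∈ Σ with

$$\gamma=M\,N(tI)\,d(h)\,N(D)=M\,J(B_1+tI)J(B_2)\cdots J(B_\mu)\,N(D).\tag{20}$$

Fix j, and write J(B₁)⋯J(B_j)∞ = [P;Q]. The corresponding convergent in (20) is M[P + tQ; Q]. It is transversal to V₋ exactly when

$$\det(P-WQ+tQ)\ne0 .$$

By (3), this holds for all but finitely many t. Choose t so that it holds for every j.

We now have γ = J(A₀)⋯J(A_{ℓ−1})N(D), where ℓ = μ + 3, and R₀,…,R_{ℓ−1} are all transversal to V₋. By (2), the expansion

$$\langle A_0,\ \overline{A_1,\dots,A_{\ell-1},A_0+D}\,\rangle$$

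satisfies M_{k+ℓ} = γM_k for all k ≥ 0. By (5), it is a stable periodic expansion of V₊. Its period is at most ν + 3, and is twelve for large n. Q.E.D.
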